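# On the complexity of bounded tradeoffs in multi-objective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Prescribing the tradeoff bound $M$ in proper Pareto optimality leads to the M-domination relation of Braun, Shukla and Schmeck. The set of solutions that are not M-dominated, the M-set, may be empty. We determine how hard it is to decide this for rational linear programs with $m$ objectives that are bounded below. For $M\ge m-1$ the M-set is known to be nonempty. For every fixed $m\ge3$ and rational $M\in[1,m-1)$, we prove that the question is NP-complete. For $M<1$ we reduce it to a contraction in the maximum norm, so that a recent fixed point algorithm answers it in polynomial time. This last range contains discounted turn-based stochastic games as a special case. It follows that the smallest attainable tradeoff can be approximated within the factor $m-1$ and, for $m\ge 3$, within no smaller factor unless P = NP. For every rational $M\ge1$, minimizing one of three objectives over the M-set is NP-hard. With sufficiently many objectives, the image of the M-set can have the topology of any finite simplicial complex.

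**Keywords** multi-objective linear programming · proper Pareto optimality · M-domination · knee · computational complexity

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $M$ | Number of objectives, tradeoff bound |
| $\max(u)$, $\lVert u\rVert$ | Largest entry and maximum norm of a vector $u$ |
| $\mathbf 1$, $e_i$ | Vector of ones, $i$-th unit vector |
| $X$, $\mathcal Y$, $U$ | Feasible set, its image, and $\mathcal Y+\mathbb R^m_+$ |
| $X_M$, $\mathcal Y_M$ | M-set and its image |
| $\tau(u)$, $\tau^*$ | Tradeoff of $u$, smallest attainable tradeoff |

## 1 Introduction and motivation

A solution is proper Pareto optimal in the sense of Geoffrion [6] if its tradeoffs are bounded by some number. In a linear problem every Pareto optimal solution has this property [7], so the notion only becomes selective once the number is prescribed. Braun, Shukla and Schmeck [2] turn a prescribed bound $M$ into a binary relation, M-domination. They show that it can have cycles, and that the set of undominated solutions can therefore be empty. The case $M=1$, called U-domination, comes from their work on knees [12].

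A decision maker who fixes $M$ thus needs to know whether any solution remains, and how to find one. We study this question for linear programs. One might expect an easy answer, since Pareto optimal solutions are found by minimizing a weighted sum, and the M-dominated space is a union of only $m$ polyhedral cones [2].

Earlier work covers large bounds. Geoffrion's argument shows that a minimizer of the sum of all objectives obeys the bound $m-1$. Shukla, Dutta, Deb and Kesarwani [13] characterize exact and approximate solutions under a preset bound by systems of inequalities. The closest hardness results concern the optimization of an additional linear function over the Pareto set [9] or over the solutions of a lower-level linear program [15]. We know of no earlier work on the complexity of the M-set.

Our main results are the following.

- For every fixed $m\ge3$, it is NP-hard to distinguish programs that have a solution with tradeoff at most $1$ from programs in which all tradeoffs are at least $m-1$ (Theorem 4). Even if the bound $1$ is attainable, no efficient method can guarantee a better bound than the plain sum does, unless P = NP.
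- For $M<1$ the M-set can be computed in polynomial time (Theorem 2). This rests on the recent algorithm for maximum norm contractions presented by Fearnley [5]. We show that every algorithm for this task also solves stochastic games (Proposition 4).
- For every rational $M\ge1$, however large, minimizing one of three objectives over the M-set is NP-hard (Theorem 5).
- Every finite union of rational polytopes is homeomorphic to the image of an M-set (Theorem 3). In contrast, the Pareto front of a linear problem is connected [8].

Section 2 fixes the setting and describes the M-set by tight inequalities. Section 3 treats bounds below one and Section 4 all larger bounds. Section 5 lists open questions.

## 2 Multi-objective optimization concepts

**Definition 1 (Multi-objective linear program)** A *program* is a problem
$$\min f(x)=Cx\qquad\text{s.t. } x\in X=\{x\in\mathbb R^n: Ax\ge b\}$$
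with rational data and $m\ge2$ objectives, in which $X$ is nonempty and every objective is bounded below on $X$. We put $\mathcal Y=f(X)$ and $U=\mathcal Y+\mathbb R^m_+$.

All numbers in the input of an algorithm, including $M$, are encoded in binary.

**Definition 2 (M-domination and M-set [2])** Let $M>0$. A point $v\in\mathbb R^m$ *M-dominates* $u\in\mathbb R^m$, written $v\succ_M u$, if
$$\max(u-v)>M\max(v-u).\tag{1}$$
The set $\mathcal Y_M$ consists of the points of $\mathcal Y$ that no point of $\mathcal Y$ M-dominates. The *M-set* is $X_M=\{x\in X: f(x)\in\mathcal Y_M\}$.

Inequality (1) is the form given in [2, Proposition 1]. It compares the largest gain with the largest loss in a move from $u$ to $v$. It holds if $v$ Pareto dominates $u$, and it is preserved when entries of $v$ decrease. Hence $\mathcal Y_M$ is also the set of points of $U$ that no point of $U$ M-dominates.

**Definition 3 (Tradeoff and knee)** The *tradeoff* of $u\in U$ is $\tau(u)=\inf\{M>0:u\in\mathcal Y_M\}$, where $\inf\emptyset=\infty$. We write $\tau^*=\inf_{u\in U}\tau(u)$. In the spirit of [12], a point attaining $\tau^*$ is called a *knee*.

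Every inequality $a\cdot y\ge\alpha$ that is valid for $U$ has $a\ge0$. For such an $a\neq0$ let
$$\rho_i(a)=\frac{1}{a_i}\sum_{j\ne i}a_j,$$
with the value $\infty$ if $a_i=0$. The next statement is a polyhedral version of the weighted sum argument in [6].

**Proposition 1** *Let $U$ be described by finitely many inequalities $a^k\cdot y\ge\alpha_k$ with $a^k\ne0$. A point $u\in U$ lies in $\mathcal Y_M$ if and only if, for every $i$, some inequality that is tight at $u$ has $\rho_i(a^k)\le M$.*

*Proof* Assume that the condition holds. Let $v\in U$ and $\lambda=\max(v-u)$. Fix $i$ and let $a$ be the normal of the corresponding tight inequality. From $a\cdot(v-u)\ge0$ we obtain $\lambda\ge0$ and
$$a_i(u_i-v_i)\le\sum_{j\ne i}a_j(v_j-u_j)\le Ma_i\lambda .$$
Hence $\max(u-v)\le M\lambda$, and $v$ does not M-dominate $u$.

Now assume that the condition fails for $i$. Choose $M'>M$ smaller than $\rho_i(a^k)$ for all tight inequalities. Let $h_i=-M'$ and $h_j=1$ for $j\neq i$. All tight inequalities satisfy $a^k\cdot h>0$. For small $\varepsilon>0$, the point $u+\varepsilon h$ therefore lies in $U$, and it M-dominates $u$. □

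Consequently $u\in\mathcal Y_M$ is equivalent to $\tau(u)\le M$, and
$$\tau(u)=\max_i\ \min_{k\text{ tight at }u}\rho_i(a^k).\tag{2}$$

**Proposition 2** *Every program has the following properties.*

1. *Every minimizer of $\sum_i f_i$ lies in $X_{m-1}$. In particular, $\tau^*\le m-1$.*
2. *For rational $u\in U$, the number $\tau(u)$ can be computed in polynomial time.*
3. *The set $\mathcal Y_M$ is a union of faces of $U$, and some vertex of $U$ is a knee.*
4. *One can compute in polynomial time an integer $N\ge2$ such that $\tau^*$ and all coordinates of vertices of $U$ are fractions with numerator and denominator of absolute value at most $N$.*

*Proof* For the first claim, add the inequality $\mathbf 1\cdot y\ge\min_{v\in U}\mathbf 1\cdot v$ to the description of $U$ and note that $\rho_i(\mathbf 1)=m-1$.

For the second, let $W$ be the set of $w\ge0$ for which $u$ minimizes $w\cdot y$ over $U$. It contains all tight normals, and any of its nonzero elements may be added to the description as a tight normal. Thus (2) gives
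$$\tau(u)=\max_i\ \min\Big\{\sum_{j\ne i}w_j: w\in W,\ w_i=1\Big\}.$$
By duality, $w\ge0$ lies in $W$ exactly if some $\pi\ge0$ satisfies $A^T\pi=C^Tw$ and $b\cdot\pi\ge w\cdot u$. So $m$ linear programs suffice.

An inequality that is tight at $u$ is tight on the smallest face containing $u$. By (2), $\tau\le\tau(u)$ on that face. The face has a vertex because $U$ contains no line. This proves the third claim.

Finally, a rational polyhedron is described by inequalities of polynomial size each if and only if it is generated by points and directions of polynomial size each [10, Theorem 10.2]. The latter property survives projection, and $U$ is a projection of $\{(x,y):Ax\ge b,\ y\ge Cx\}$. Hence the vertices of $U$, and the normals $a^k$ of a suitable description, have size bounded by a fixed polynomial in the input length. By (2), $\tau^*$ is one of the numbers $\rho_i(a^k)$. □

**Remark 1** Two questions are therefore in NP, even if $m$ and $M$ are part of the input: whether $X_M\ne\emptyset$, and whether some $x\in X_M$ has $f_1(x)\le c$. A vertex of $U$ serves as certificate, since $y_1$ attains its minimum over any face at a vertex.

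## 3 Tradeoff bounds below one

We first replace the comparison of a point with all its competitors by one equation. Define $T:\mathbb R^m\to\mathbb R^m$ by
$$T_i(y)=\min_{v\in\mathcal Y}\big(v_i+M\max(v-y)\big).\tag{3}$$
This is the value of the linear program $\min\{f_i(x)+M\lambda: x\in X,\ f(x)-\lambda\mathbf 1\le y\}$, which is feasible and bounded.

**Proposition 3** *For every $M>0$ we have $\|T(y)-T(z)\|\le M\|y-z\|$ and*
$$\mathcal Y_M=\{y\in U: T(y)=y\}.$$
*If $M<1$, then $\mathcal Y_M$ is empty or consists of a single vertex of $U$.*

*Proof* For each $v$, the expression in (3) is $M$-Lipschitz in $y$, and so is the minimum.

By (1), we have $v\succ_M y$ exactly if $v_i+M\max(v-y)<y_i$ for some $i$. So no point of $\mathcal Y$ M-dominates $y$ if and only if $T(y)\ge y$. If $y\in U$, then some $v\in\mathcal Y$ satisfies $v\le y$, which gives $T(y)\le y$. This proves the identity.

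For $M<1$ the map $T$ has only one fixed point. The last claim then follows from Proposition 2(3). □

Iterating $T$ is too slow when $M$ is exponentially close to one. We use the following recent result instead. Fearnley credits the solution to OpenAI, and a quasipolynomial algorithm had been given by Soleymani and Farina [14].

**Theorem 1 (Contraction algorithm [5, Theorem 4.1])** *Let $\lambda,\varepsilon\in(0,1)$ be rational, and let $G:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz in the maximum norm. A point $z$ with $\|G(z)-z\|\le\varepsilon$ can be found with a number of evaluations of $G$, and an additional running time, that are polynomial in the input size, that is, in $d$ and the encoding lengths of $\lambda$ and $\varepsilon$.*

**Theorem 2 (Bounds below one)** *Given a program and a rational $M\in(0,1)$, one can decide in polynomial time whether $X_M$ is empty, and compute an element otherwise. One can also decide in polynomial time whether $\tau^*<1$, and in that case compute $\tau^*$ and the unique knee.*

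*Proof* Take $N$ from Proposition 2. Let $G(y)$ be obtained from $T(y)$ by clipping every coordinate to $[-N,N]$. Then $G$ is an $M$-Lipschitz map of the cube $[-N,N]^m$ into itself, and it can be evaluated in polynomial time. After rescaling the cube, Theorem 1 yields a point $z$ with
$$\|G(z)-z\|\le\frac{1-M}{4N^2}.$$

Suppose that $\mathcal Y_M=\{y\}$. Since $y$ is a vertex of $U$, it lies in the cube, and so $G(y)=y$. From
$$\|z-y\|\le\|z-G(z)\|+M\|z-y\|$$
we get $\|z-y\|\le1/(4N^2)$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$. Hence $y_i$ is the only such fraction within $1/(4N^2)$ of $z_i$, and continued fractions recover it in polynomial time [10, Chapter 6].

The algorithm attempts this rounding, and then tests $y\in U$ and $\tau(y)\le M$. If the rounding or a test fails, then $X_M$ is empty. Otherwise any $x\in X$ with $f(x)\le y$ lies in $X_M$.

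If $\tau^*<1$, then $\tau^*\le1-1/N$. Running the algorithm with $M=1-1/N$ and applying Proposition 2(2) proves the second statement. □

**Remark 2** The condition $\tau^*<1$ says that some point $u\in\mathcal Y$ U-dominates all other points of $\mathcal Y$. Indeed, suppose that $\tau(u)\le M<1$ and $v\in\mathcal Y\setminus\{u\}$. Then $\max(v-u)>0$ and $\max(u-v)\le M\max(v-u)$, so $u\succ_1v$.

Conversely, a point $u$ that U-dominates the rest of $\mathcal Y$ also U-dominates the rest of $U$. If all inequalities tight at $u$ had $\rho_i\ge1$ for some $i$, then $u+\varepsilon(\mathbf 1-2e_i)$ would lie in $U$ for small $\varepsilon>0$. This point is not U-dominated by $u$. Hence $\tau(u)<1$ by (2).

Next we show that Theorem 2 needs a tool of the strength of Theorem 1. A *discounted turn-based stochastic game* has a finite set $S$ of states and a discount factor $\beta\in(0,1)$. State $s$ belongs to the maximizer ($\sigma_s=1$) or to the minimizer ($\sigma_s=-1$) and has a finite nonempty set $\mathcal A_s$ of actions. Action $a$ has a reward $c_a$ and a probability distribution $p_a$ on $S$. All data are rational. The value vector $V$ is the unique solution [11] of
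$$\sigma_sV_s=\max_{a\in\mathcal A_s}\sigma_s\,(c_a+\beta\,p_a\cdot V)\qquad(s\in S).\tag{4}$$

**Proposition 4 (Game values are knees)** *From such a game one can construct in polynomial time a program with $2|S|$ objectives and $\tau^*\le(1+\beta)/2$, whose unique knee has the numbers $\sigma_sV_s$ among its coordinates.*

*Proof* Let $M=(1+\beta)/2$, so that $\beta\le\beta/M\le M<1$. Let $R=\max_a|c_a|/(1-\beta)$, which bounds $\|V\|$. The program has variables $y_s,z_s\ge-R$ for $s\in S$, and each variable is an objective. For $s\in S$ and $a\in\mathcal A_s$, the constraints are
$$z_s+My_s\ge0,\tag{5}$$
$$y_s+\beta\sum_{s':\,\sigma_{s'}\ne\sigma_s}p_{as'}\,y_{s'}+\frac\beta M\sum_{s':\,\sigma_{s'}=\sigma_s}p_{as'}\,z_{s'}\ \ge\ \sigma_sc_a.\tag{6}$$
All coefficients are nonnegative, so these inequalities and the lower bounds describe $U$.

Consider the point with $y_s=\sigma_sV_s$ and $z_s=-My_s$. It satisfies (5) with equality. The left side of (6) equals $\sigma_s(V_s-\beta\,p_a\cdot V)$. By (4), inequality (6) holds, and it is tight for some action of each state.

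For the coordinate $z_s$, inequality (5) has $\rho=M$. For the coordinate $y_s$, inequality (6) has $\rho\le\beta/M\le M$. By Propositions 1 and 3, the point is the only element of $\mathcal Y_M$. □

**Remark 3** Solving these games is polynomially equivalent [1] to solving Condon's simple stochastic games [4], for which no polynomial algorithm was known before 2026. The connection is also geometric. For $M=1$, the closures of the cones in the maximum element approach of [2] are the sets $\{h:h_i=\|h\|\}$. These are the pyramids on which the contraction algorithm of Chen, Li and Yannakakis [3] is based.

## 4 Tradeoff bounds of at least one

From $M=1$ on, two objectives $t$ and $-t$ let a whole interval of points coexist in the M-set. We use one further constraint to select a prescribed part of such a family.

### 4.1 Prescribing the M-set

Let $K\subset\mathbb R^d$ be a cube, where $d\ge1$, and let $m=2d+k$ with $k\ge1$. Let $q_1,\dots,q_k,r:\mathbb R^d\to\mathbb R$ be convex, with each $q_l$ being $1$-Lipschitz in the maximum norm. Put
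$$g(t)=\big(t,\,-t,\,q_1(t),\dots,q_k(t)\big)\in\mathbb R^m$$
and consider the problem
$$\min\ y\qquad\text{s.t. } t\in K,\quad y\ge g(t),\quad \mathbf 1\cdot y\ge r(t).\tag{7}$$
It is feasible, and its objectives are bounded below.

**Proposition 5** *For every $M\in[1,m-1)$, problem (7) satisfies*
$$\mathcal Y_M=\Big\{g(t): t\in K,\ \sum_lq_l(t)\ge r(t)\Big\}.$$

*Proof* Let $(t,y)$ be feasible. Suppose that $y_i-g_i(t)\ge\delta>0$ for some $i$, and let
$$v=y-\delta e_i+\frac{\delta}{m-1}(\mathbf 1-e_i).\tag{8}$$
Then $v\ge g(t)$ and $\mathbf 1\cdot v=\mathbf 1\cdot y$, so $(t,v)$ is feasible. Since $M<m-1$, we have $v\succ_My$. Hence $y\in\mathcal Y_M$ forces $y=g(t)$, and the last constraint of (7) becomes $\sum_lq_l(t)\ge r(t)$.

Conversely, let $t\in K$ satisfy this inequality. Then $y=g(t)$ lies in $\mathcal Y$. Let $(t',v)$ be feasible. All entries of $g$ are $1$-Lipschitz, and $g$ contains both $t$ and $-t$. Therefore
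$$\max(y-v)\le\max\big(g(t)-g(t')\big)\le\|t-t'\|\le\max\big(g(t')-g(t)\big)\le\max(v-y).$$
As $M\ge1$, the point $v$ does not M-dominate $y$. □

To write (7) as a short linear program we use circuits. A *circuit* is a list of functions on $\mathbb R^d$, each of which is a rational affine function or the sum, difference or maximum of two earlier entries. It computes its last entry. Minima and absolute values can be expressed with these operations. We call a circuit *convex* if it uses no differences.

If $q$ is computed by a convex circuit, then $z\ge q(t)$ can be expressed by a linear system of proportional size. Introduce one variable per entry. Require it to be at least the affine function, at least the sum of the two operand variables, or at least each of them, respectively. Then require $z$ to be at least the last variable. This is correct because sums and maxima are monotone. So (7) is a program in the sense of Definition 1 whenever $K$ is rational and the functions are given by convex circuits.

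The following decomposition is standard for ReLU networks, see [16].

**Proposition 6** *Given a circuit for $\psi$ and a rational $\eta>0$, one can construct in polynomial time convex circuits for two $\eta$-Lipschitz functions $q,r$ such that $q-r$ is a positive multiple of $\psi$.*

*Proof* We represent every entry as a difference of two entries of a convex circuit, starting with $\ell-0$ for an affine function $\ell$. The rules are
$$(q-r)+(q'-r')=(q+q')-(r+r'),$$
$$(q-r)-(q'-r')=(q+r')-(r+q'),$$
$$\max\{q-r,\,q'-r'\}=\max\{q+r',\,q'+r\}-(r+r').$$
Each rule adds at most four entries. Suppose that the resulting list has $s$ entries and that its affine entries are $\Lambda$-Lipschitz, with $\Lambda\geq 1$. Then all entries are $2^s\Lambda$-Lipschitz. Multiplying the affine entries by $\eta/(2^s\Lambda)$ multiplies every entry by this number. □

**Theorem 3 (Topology of the M-set)** *Let $Z\subset\mathbb R^d$ be a finite union of rational polytopes, and let $m\ge2d+1\ge3$. There is a program with $m$ objectives such that, for all $M\in[1,m-1)$, the projection onto the first $d$ coordinates is a homeomorphism from $\mathcal Y_M$ onto $Z$.*

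*Proof* Write $Z=\bigcup_\mu\{t:\ell_{\mu j}(t)\ge0\text{ for all }j\}$ with rational affine functions $\ell_{\mu j}$. Then $Z=\{\psi\ge0\}$ for $\psi=\max_\mu\min_j\ell_{\mu j}$. Take $q,r$ from Proposition 6 with $\eta=1$. Apply Proposition 5 with a rational cube $K\supseteq Z$, with $q_1=q$, and with $q_l=0$ for $l>1$. This gives $\mathcal Y_M=g(Z)$. □

Every finite simplicial complex is homeomorphic to such a set $Z$. Given $M\ge1$, it thus occurs as $\mathcal Y_M$ once $m$ is large enough.

### 4.2 Existence with a fixed number of objectives

With three objectives only one parameter $t$ is available. We store a truth assignment in its ternary digits, a device that Sugishita and Carvalho [15] use for bilevel programs.

**Proposition 7** *Given a 3-CNF formula and a rational $\eta>0$, one can construct in polynomial time convex circuits for $\eta$-Lipschitz functions $q,r:\mathbb R\to\mathbb R$ with the following property. If the formula is satisfiable, then $q(t)\ge r(t)$ for some $t\in[-1,1]$. Otherwise $q(t)<r(t)$ for all $t$.*

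*Proof* Let the formula have $\nu$ variables. Define $t_1=t$ and $t_{j+1}=3|t_j|-2$. For a literal $\ell$, put $\ell(t)=t_j$ if $\ell$ is the $j$-th variable, and $\ell(t)=-t_j$ if it is its negation. The function
$$\psi(t)=\min_{\text{clauses }\Gamma}\ \max_{\ell\in\Gamma}\ \ell(t)-\frac13$$
has a circuit with linearly many entries. If $\psi(t)\ge0$, then making the $j$-th variable true exactly when $t_j>0$ satisfies every clause.

Conversely, write a satisfying assignment as signs $\sigma_j\in\{-1,1\}$. Set $t_\nu=\sigma_\nu$, and $t_j=\sigma_j(2+t_{j+1})/3$ for $j<\nu$. By downward induction, $\sigma_jt_j\in[1/3,1]$ for all $j$. Moreover $t_{j+1}=3|t_j|-2$. Hence $t=t_1$ lies in $[-1,1]$ and satisfies $\psi(t)\ge0$. Now apply Proposition 6. □

**Theorem 4 (Existence is NP-complete)** *Fix $m\ge3$. It is NP-hard to distinguish programs with $m$ objectives and $\tau^*\le1$ from those with $\tau^*=m-1$. For every fixed rational $M\in[1,m-1)$, deciding whether $X_M\ne\emptyset$ is NP-complete.*

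*Proof* Given a formula, take $q,r$ from Proposition 7 with $\eta=1$. Form (7) with $d=1$, $K=[-1,1]$, $q_1=q$, and $q_l=0$ for $l>1$.

If the formula is satisfiable, Proposition 5 gives $\mathcal Y_1\neq\emptyset$. Otherwise it gives $\mathcal Y_M=\emptyset$ for all $M\in[1,m-1)$, and then $\tau^*=m-1$ by Proposition 2(1). Membership in NP was noted in Remark 1. □

**Corollary 1 (Approximating the knee)** *For every program, a solution $x$ with $\tau(f(x))\le(m-1)\tau^*$ can be computed in polynomial time. Unless P = NP, this factor cannot be lowered for any fixed $m\ge3$.*

*Proof* If $\tau^*<1$, Theorem 2 finds the knee. Otherwise a minimizer of $\sum_if_i$ has tradeoff at most $m-1\le(m-1)\tau^*$. An algorithm with a smaller factor would, by Proposition 2(2), distinguish the two cases of Theorem 4. □

**Remark 4** Compare Theorem 4 with Remark 2. Finding a point that U-dominates all others takes polynomial time. Deciding whether some point is U-dominated by no other is NP-complete.

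The instances above contain very small coefficients. When the number of objectives may grow, the hardness does not depend on numerical precision.

**Proposition 8** *For programs with all data in $\{0,1,-1\}$ and with $m$ part of the input, it is NP-hard to distinguish the following cases.*

1. *The set $X_1$ is nonempty.*
2. *Every feasible solution can be improved by $1/m$ in some objective while each other objective rises by only $1/(m(m-1))$.*

*Proof* Take a 3-CNF formula with $d$ variables and clauses $\Gamma_1,\dots,\Gamma_k$. Identify its literals with the functions $\pm t_j$ on $K=[-1,1]^d$. Use (7) with $r=0$ and $q_l(t)=\max_{\ell\in\Gamma_l}\ell(t)-1$, writing one inequality per literal.

A satisfying assignment is a vertex of $K$ at which all $q_l$ vanish. So the first case holds by Proposition 5.

Suppose that the formula is unsatisfiable, and let $(t,y)$ be feasible. All $q_l(t)$ are nonpositive. The assignment that makes the $j$-th variable true exactly when $t_j>0$ violates some clause, and that clause has $q_l(t)\le-1$. Hence $\mathbf 1\cdot(y-g(t))\ge1$, and some entry of $y-g(t)$ is at least $1/m$. Apply (8) with $\delta=1/m$. □

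### 4.3 Optimization under large bounds

For $M\ge m-1$ an element of the M-set is easy to find. We show that the best value of a single objective on the M-set is nevertheless hard to compute. On the Pareto set, the same task is one linear program.

**Theorem 5 (Minimizing one objective)** *Fix $m\ge3$ and a rational $M\ge1$. Given a program with $m$ objectives and a rational $c$, it is NP-complete to decide whether some $x\in X_M$ has $f_1(x)\le c$.*

*Proof* Membership in NP follows from Remark 1. Appending objectives that are identically zero does not change relation (1), so we may assume $m=3$.

Take $q,r$ from Proposition 7 with $\eta=1/(4M)$. Let $g(t)=(t/M,\,-t,\,q(t))$ and $w=(2M,1,1)$, so that $w\cdot g(t)=t+q(t)$. Consider the program
$$\min\ y\qquad\text{s.t. } t\in[-1,2],\quad y\ge g(t),\quad w\cdot y\ge t+r(t).\tag{9}$$
We claim that the points of $\mathcal Y_M$ with $y_1\le1/M$ are exactly the points $g(t)$ with $t\in[-1,1]$ and $q(t)\ge r(t)$. The theorem then follows with $c=1/M$.

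Let $(t,y)$ be feasible with $y\in\mathcal Y_M$ and $y_1\le1/M$. Then $t\le1$. Suppose that $\delta=y_i-g_i(t)>0$ for some $i\in\{2,3\}$. The point $y-\delta e_i+\frac{\delta}{2M}e_1$ is feasible with the same $t$ and M-dominates $y$, a contradiction.

Suppose next that $y_1>g_1(t)$. Put $\theta=1-\eta\ge3/4$. For small $\delta>0$ let
$$t'=t+\delta,\qquad v=y+\delta\,(\theta/M,\,-1,\,\theta/M).$$
We check that $(t',v)$ is feasible. The conditions $t'\le2$ and $v_1\ge t'/M$ hold for small $\delta$. The condition $v_2\ge-t'$ is inherited from $y$, and $v_3\ge q(t')$ holds because $\theta/M\ge\eta$. Finally,
$$w\cdot(v-y)=\delta\Big(2\theta-1+\frac\theta M\Big)\ge\delta(1-2\eta+3\eta)=\delta(1+\eta),$$
which covers the increase of $t+r(t)$. Now $\max(y-v)=\delta>\theta\delta=M\max(v-y)$, again a contradiction. Hence $y=g(t)$, and the last constraint of (9) gives $q(t)\ge r(t)$.

Conversely, let $t\in[-1,1]$ satisfy $q(t)\ge r(t)$. Then $y=g(t)$ lies in $\mathcal Y$ and has $y_1\le1/M$. Let $(t',v)$ be feasible and $\delta=|t'-t|$. If $t'\ge t$, then $\max(y-v)\le\delta$ and $\max(v-y)\ge\delta/M$. If $t'<t$, then $\max(y-v)\le\delta/M$ and $\max(v-y)\ge\delta$. In neither case does $v$ M-dominate $y$. □

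**Remark 5** Three objectives are necessary. For $m=2$ and $M\ge1$, let $u$ minimize $y_1$ among the minimizers of $My_1+y_2$ over $U$. Then $u\in\mathcal Y_M$ by Proposition 1. Every $v\in U$ with $v_1<u_1$ satisfies $v_2-u_2>M(u_1-v_1)$, and is thus M-dominated by $u$. So two linear programs minimize $f_1$ over $X_M$.

### 4.4 Summary

Table 1 collects the results. Only its first row and the algorithmic half of Corollary 1 depend on Theorem 1.

**Table 1** Complexity of the M-set for programs with $m\ge3$ objectives and rational $M$.

| Bound | Is $X_M$ nonempty? | Is $f_1(x)\le c$ for some $x\in X_M$? |
|---|---|---|
| $0<M<1$ | Polynomial | Polynomial |
| $1\le M<m-1$ | NP-complete | NP-complete |
| $M\ge m-1$ | Always | NP-complete |

## 5 Conclusion

For linear programs, the complexity of finding a solution with a prescribed tradeoff bound changes at $M=1$ and at $M=m-1$. The first value is the one at which M-domination becomes antisymmetric [2], and the second is Geoffrion's bound. Below the first, the tradeoff bound acts as the discount factor of a contraction. Between the two, the M-set can encode a satisfiability problem with as few as three objectives.

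Two questions remain. Our hard instances need a margin that shrinks with $m$, as in Proposition 8. It would be useful to know which bounds can be reached efficiently when gains below a fixed fraction of the objective ranges are ignored. Also, Theorem 3 needs more than $M+1$ objectives. We do not know which topological types the M-set of a linear program can have when $M\ge m-1$.
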